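# Mapping below the Localization Error: Minimax Rates for Range Sensing in Convex Rooms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The accuracy with which a random planar environment can be mapped from $n$ independent range readings is studied when each sensor position is known only up to a Gaussian error of fixed size. The map is an obstacle intensity of Hölder smoothness $\beta>7$. It is unknown on an interior part of a known convex room, and the sensor position has a known smooth density. With exact range and heading, the minimax $L^2$ error in every bounded room lies between the orders $n^{-\beta/(2\beta+5)}$ and $n^{-\beta/(2\beta+6)}$. The first order is exact for $C^2$ walls of positive curvature, and the second for polygons. In both cases it is attained by a globally convergent recursive estimator that never decides which readings hit the wall. No polynomial rate is possible in a straight corridor, or in a bounded room if the heading or the range also has Gaussian noise.

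## 1 Introduction

This paper asks whether the localization error of a robot limits the resolution of its map. Chakravorty and Saha [1] estimate the occupancy probabilities of a random grid from range readings and a belief on the sensor pose. They prove a local convergence result for a fixed grid under a row-dominance assumption. We ask what happens when the grid is refined while the belief stays as wide as before.

Occupancy grids go back to Elfes [2]. The fine-grid limit of a random grid is the decay-rate model of Schaefer, Luft and Burgard [3], who derive the maximum likelihood map for known poses. Ghaffari Jadidi, Valls Miro and Dissanayake [4] propagate pose uncertainty into continuous maps and observe that the maps fade. Censi [5] relates wall geometry to the achievable accuracy of the pose when the map is known. We are not aware of any minimax rate for the map itself under pose uncertainty.

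The statistical literature suggests a pessimistic answer. The endpoint of every beam is seen through Gaussian noise, and Gaussian deconvolution has only logarithmic rates over classes of finite smoothness [6]. We show that a known enclosing wall changes this. Under the assumptions of Section 2, with exact range and heading unless stated otherwise, the results are as follows.

| Convex room | Order of the minimax $L^2$ error |
|---|---|
| Bounded, $C^2$ wall of positive curvature | $n^{-\beta/(2\beta+5)}$ |
| Polygon | $n^{-\beta/(2\beta+6)}$ |
| Any bounded room | between these two |
| Straight infinite corridor | slower than every power of $n$ |
| Bounded, with Gaussian heading or range noise | slower than every power of $n$ |

For comparison, a directly observed planar density is estimated at the rate $n^{-\beta/(2\beta+2)}$. Our exponents do not depend on the size of the position error.

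The wall plays the role of the known reference object in holography [7]. Here the reference is unlabelled, and it is seen through the unknown map, so the problem is nonlinear. The main analytic step concerns the Fourier transform of a convex body, for which lower bounds averaged over dilations are due to Podkorytov and to Brandolini and Travaglini (see [8]). We need two-sided bounds at every frequency, with smooth weights. We derive them from the classical positivity, associated with Pólya, of sine transforms of decreasing functions. Our recursion borrows the form of the estimators in [1]: add observed minus predicted statistics, then project. The result for noisy headings and ranges adapts Mandache's counting argument [9].

Section 2 gives the model and the problems. Section 3 constructs the estimator, and Section 4 establishes its consistency and rate. Section 5 proves the lower bounds.

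## 2 Preliminaries

### 2.1 Model

The room $\Omega\subset\mathbb R^2$ is a known open convex set whose boundary, the wall, stops every beam. We call it *round* if it is bounded and the wall is $C^2$ with positive curvature.

The map is a function $\lambda\ge0$. A beam is stopped in a short step $dl$ at $x$ with probability $\lambda(x)\,dl$, independently of other steps. It therefore meets no obstacle between $s$ and $t$ with probability
$$T_\lambda(s,t)=\exp\Big(-|t-s|\int_0^1\lambda(t-r(t-s))\,dr\Big).$$

For each reading, the position $S$ has a known density $\mu$, and the heading $\Theta$ is an independent uniform unit vector. The range $Z$ satisfies
$$P(Z>z\mid S=s,\Theta=\theta)=1_\Omega(s+z\theta)\,T_\lambda(s,s+z\theta).$$
We observe $(Y,\Theta,Z)$, where $Y-S$ is an independent $N(0,\sigma^2I)$ error with known density $\varphi$ and $\sigma>0$. The belief on the position is thus $b(s)\propto\mu(s)\varphi(Y-s)$. The readings are independent.

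**A 1** *We have $\mu=g^6$, where $g\ge0$ is smooth and compactly supported in $\Omega$. The region to be mapped is a compact set $D\subset\{\mu>0\}$ with nonempty interior.*

**A 2** *The map belongs to the class $\mathcal P$ of functions $\lambda\ge0$ with $\lambda=\bar\lambda$ outside $D$ and $\|\lambda-\bar\lambda\|_{C^\beta}\le M$. The constants $\bar\lambda>0$, $M>0$ and $\beta>7$ are known.*

For integer $\beta$, the Hölder space $C^\beta$ means $C^{\beta-1,1}$. We write $\|\cdot\|$ for the $L^2$ norm and put $\hat h(\xi)=\int e^{-i\xi\cdot x}h(x)\,dx$. Positive constants $c,C$ depend only on the model, and subscripts show any further dependence.

Put $v=z\theta$. For smooth $k$,
$$E[k(S);Z>z\mid\theta]=\int_\Omega (k\mu)(t-v)\,T_\lambda(t-v,t)\,dt .$$
Differentiating in $z$ shows that the measure $E[k(S);Z\in dz\mid\theta]$ has density $\mathcal A_\lambda(k\mu)$, where
$$\mathcal A_\lambda a=\int_\Omega(\lambda a+\theta\cdot\nabla a)(t-v)\,T_\lambda(t-v,t)\,dt. \tag{1}$$
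In particular, a reading has density $p_\lambda=\mathcal A_\lambda a_y$ with respect to $dy\,dz\,d\theta/2\pi$, where $a_y(s)=\varphi(y-s)\mu(s)$.

For two maps, let $h=\lambda-\lambda'$ and $\bar T=\int_0^1T_{\lambda'+\tau h}\,d\tau$. With all transmittances evaluated at $(t-v,t)$,
$$T_\lambda-T_{\lambda'}=-z\bar T\int_0^1h(t-rv)\,dr. \tag{2}$$
Hence
$$(\mathcal A_\lambda-\mathcal A_{\lambda'})a=\int_\Omega (ah)(t-v)\,T_{\lambda'}\,dt-z\int_0^1\!\!\int_\Omega(\lambda a+\theta\cdot\nabla a)(t-v)\,\bar T\,h(t-rv)\,dt\,dr. \tag{3}$$

### 2.2 Problem Formulation

Define the minimax error, over estimators based on $n$ readings, by
$$R_n=\inf_{\hat\lambda}\sup_{\lambda\in\mathcal P}\big(E_\lambda\|\hat\lambda-\lambda\|^2\big)^{1/2}.$$

**Problem 1** ***Closed Rooms:*** *For bounded $\Omega$, how fast does $R_n$ decrease, and can a recursive estimator attain this rate?*

**Problem 2** ***Limits:*** *Does a polynomial rate survive in a corridor, or under heading or range noise?*

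## 3 Frequentist Mapping with a Known Wall

In this section and the next, $\Omega$ is bounded with diameter $\Delta$. We put $\alpha=3/2$ if $\Omega$ is round and $\alpha=2$ otherwise. Fix $\delta>0$ such that the closed $\delta$-neighbourhood $D_1$ of $D$ lies in $\{\mu>0\}$, at distance at least $5\delta$ from the wall. Fix a smooth $\chi$ supported in $D_1$ and equal to 1 on $D$.

### 3.1 The Wall as a Landmark

We first show that, at each spatial frequency, a suitably weighted room acts like a single point landmark.

Let $\mathbb B$ be a closed disc containing the $\delta$-neighbourhood of every rectangle circumscribed about $\Omega$. Write $|F|_k$ for the $C^k(\mathbb B)$ norm. For $\xi=\rho\omega$ with $|\omega|=1$, define
$$u(t)=\omega\cdot t-\min_{t'\in\bar\Omega}\omega\cdot t',\qquad W=\max_{\bar\Omega}u,\qquad U_\omega(d)=\{u<d\}\cup\{u>W-d\}.$$
Then
$$|\omega\cdot(t-x)|\ge\delta\qquad(t\in U_\omega(4\delta),\ x\in D_1). \tag{4}$$
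Finally, let
$$\Lambda_\xi F=\int_\Omega e^{i\xi\cdot t}F(t)\,dt,\qquad m(\xi)=\sup\{|\Lambda_\xi F|:\ |F|_3\le1,\ \operatorname{supp}F\subset U_\omega(\delta)\}.$$

The first lemma says that three moments control an oscillatory integral with convex phase.

**Lemma 1** *Let $f$ be continuous and convex on a compact interval $I\subset[-b,b]$, with $\min f=0$. Put $J(\phi)=\int_Ie^{if(y)}\phi(y)\,dy$ and $J_*=\max_{j=0,1,2}|J(y^j)|$. Then $|J(\phi)|\le C_bJ_*\|\phi\|_{C^2(I)}$, with $C_b$ independent of $f$.*

**Proof:** Constants here depend only on $b$. Translate so that $f(0)=0$. Let $H(y)$ be the integral of $e^{if}$ from $y$ to the endpoint of $I$ on the same side of 0. Subtracting the linear Taylor polynomial of $\phi$ and integrating by parts, we see that it suffices to prove $\int_I|y||H(y)|\,dy\le CJ_*$.

On either side of 0, let $\ell(u)$ be the length of the part of $\{f\le u\}$ on that side. This function is nonnegative, nondecreasing, concave and eventually constant. Its right derivative $\ell'$ is nonincreasing, so integration by parts gives
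$$\Big|\int_u^\infty e^{is}\ell'(s)\,ds\Big|\le2\ell'(u),\qquad G(u):=\int_0^u\ell'(s)\sin s\,ds\ge(1-\cos u)\,\ell'(u). \tag{5}$$
With sums taken over the two sides,
$$\operatorname{Im}J(1)=\sum G(\infty),\qquad \operatorname{Im}J(y^2)=\sum\Big(\ell(\infty)^2G(\infty)-2\int_0^\infty G\ell\ell'\,du\Big).$$
Since $G\ge0$, the function $k=\ell\ell'^2$ satisfies $\int_0^\infty(1-\cos u)k\,du\le CJ_*$ on each side.

By concavity, $k(u)\le2k(s)$ for $u/2\le s\le u$. Thus $k(u)\le C\int_{u-1/2}^u(1-\cos s)k(s)\,ds$ for $u\ge1$, and
$$k(1)+\int_1^\infty k\,du\le CJ_*. \tag{6}$$
By (5) and (6), the set $\{f>1\}$ contributes at most $CJ_*$ to $\int|y||H|$.

Let $\ell_*=\sum\ell(1)$ and $p=\sum\ell'(1)\le\ell_*$. The set $\{f\le1\}$ contributes at most $3\ell_*^3$. If $p\le\ell_*/8$, then
$$\operatorname{Re}J(1)\ge\ell_*\cos1-2p\ge\ell_*/4 .$$
Otherwise one side has $\ell(1)\ge\ell'(1)\ge\ell_*/16$, so that $\ell_*^3\le16^3k(1)$. In both cases $\ell_*^3\le CJ_*$. *Q.E.D.*

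**Lemma 2** *For $\rho=|\xi|\ge1$:*

*(a) $m(\xi)\ge c\rho^{-\alpha}$.*

*(b) $|\Lambda_\xi F|\le C\rho^{-1}|F|_1$. If $F$ vanishes on $U_\omega(\delta)$, then $|\Lambda_\xi F|\le C\rho^{-2}|F|_2$.*

*(c) $|\Lambda_\xi F|\le Cm(\xi)|F|_2$ for every $F\in C^2(\mathbb B)$.*

**Proof:** Use orthonormal coordinates $(u,y)$ and drop the constant phase factor $e^{i\xi\cdot t-i\rho u}$. Let $\chi_0(u)\ge0$ be smooth, equal to 1 for $u\le\delta/2$ and to 0 for $u\ge3\delta/4$.

(a) The length $\Gamma(u)$ of the chord at depth $u$ is concave on $[0,W]$. Since $\Omega$ contains a disc of radius $5\delta$, we have $\Gamma(u)\ge cu$ on $[0,\delta]$. The measure $\nu=-(\chi_0\Gamma)''$ on $(0,\infty)$ is nonnegative on $(0,\delta/2)$ and has total variation at most $C$ elsewhere. Two integrations by parts give
$$\Phi(\kappa):=\kappa^2\int_0^\infty e^{-\kappa u}\chi_0\Gamma\,du=\kappa\Gamma(0)+\int(1-e^{-\kappa u})\,d\nu .$$
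They are valid even if $\Gamma'(0)=\infty$, because $u\Gamma'(u)\to0$ as $u\to0$. Hence, for real $L>0$,
$$\operatorname{Re}\Phi(L-i\rho)\ge\Phi(L)-Ce^{-L\delta/2}+\int_{(0,\delta/2)}e^{-Lu}(1-\cos\rho u)\,d\nu .$$
For all large $L$ we have $\Phi(L)\ge c$. Fix $L$, independently of $\xi$, so that the first two terms sum to at least $c/2$. The test function $F=e^{-Lu}\chi_0(u)$ then gives $m(\xi)\ge c\rho^{-2}$.

Now let $\Omega$ be round. As a function of arclength along the wall, $u$ is nonnegative with bounded second derivative, so $\dot u^2\le Cu$. Each end of the chord contributes its curvature divided by $|\dot u|^3$ to $-\Gamma''$. Thus $-\Gamma''\ge cu^{-3/2}$, and the last integral is at least $c\rho^{1/2}$. This gives $m(\xi)\ge c\rho^{-3/2}$.

(b) Write $\bar\Omega=\{y\in I,\ f_-(y)\le u\le f_+(y)\}$ and put $J_\pm(\phi)=\int_Ie^{i\rho f_\pm}\phi\,dy$. One integration by parts in $u$ proves the first bound. The second follows from
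$$i\rho\,\Lambda_\xi F=J_+(F(W,\cdot))-J_-(F(0,\cdot))+O(\rho^{-1}|F|_2). \tag{7}$$
Two integrations by parts give (7) with $F(f_+(y),y)$ and $F(f_-(y),y)$ in place of $F(W,y)$ and $F(0,y)$.

To make the replacement, write $F(u,y)=F(0,y)+uF_1(u,y)$. On the circumscribed rectangle, $F_1$ has $C^1$ norm at most $C|F|_2$. Let $y_0$ minimize $f_-$, and define $\ell$ from $f_-$ as in Lemma 1. On each side of $y_0$, the replacement error is
$$\int_0^\infty e^{i\rho u}\,u\ell'(u)\,F_1(u,y_0\pm\ell(u))\,du .$$
The quantities $u\ell'$, $\int\ell'\,du$ and $\int u\,|d\ell'|$ are at most $\Delta$. The amplitude therefore has total variation at most $C|F|_2$, and the error is $O(\rho^{-1}|F|_2)$. The same argument applies to $W-f_+$.

(c) Apply (7) to $F=\chi_0(u)y^j$ for $j=0,1,2$. By (a),
$$|J_-(y^j)|\le C\rho m(\xi)+C/\rho\le C\rho m(\xi).$$
Lemma 1 with $f=\rho f_-$ gives $|J_-(\phi)|\le C\rho m(\xi)\|\phi\|_{C^2}$. The same holds for $J_+$, using $f=\rho(W-f_+)$ and complex conjugation. Substituting in (7) completes the proof. *Q.E.D.*

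**Lemma 3** *For each $\epsilon>0$ there is a finite list of pairs, each consisting of a complex polynomial and a point of $\bar\Omega$, with the following property. For every $|\xi|\ge1$, some pair $(K_\xi,t_\xi)$ in the list satisfies $t_\xi\in U_\omega(2\delta)$ and*
$$\big|m(\xi)^{-1}\Lambda_\xi(K_\xi B)-B(t_\xi)\big|\le\epsilon|B|_4\quad\text{for all }B\in C^4(\mathbb B), \tag{8}$$
$$|\partial^jK_\xi|\le\epsilon\quad\text{on }\mathbb B\setminus U_\omega(3\delta),\quad|j|\le3. \tag{9}$$

**Proof:** By Lemma 2(c), the functionals $\Lambda_\xi/m(\xi)$ are bounded in $C^2(\mathbb B)^*$. The inclusion $C^3(\mathbb B)\subset C^2(\mathbb B)$ is compact. Hence the pairs $(\omega,\Lambda_\xi/m(\xi))$ have compact closure in $S^1\times C^3(\mathbb B)^*$, in the norm topology. It suffices to find a polynomial and a point that work near each $(\omega,\Lambda)$ in this closure.

Such a $\Lambda$ is a distribution of order at most 2, supported in $\bar\Omega$. By the definition of $m$, there are $\omega_j\to\omega$ and $F_j$ supported in $U_{\omega_j}(\delta)$ with $|\Lambda F_j|\ge1/2$. So the support of $\Lambda$ contains a point $t_*$ of the closure of $U_\omega(\delta)$.

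On the Hilbert space $H^4(\mathbb B)\subset C^2(\mathbb B)$, consider the functionals $B\mapsto\Lambda(KB)$, where $K$ is smooth and supported within distance $\delta$ of $t_*$. Suppose they all annihilate some $B$ with $B(t_*)\ne0$. For a test function $\phi$ supported close to $t_*$, the quotient $\phi/B$ is a $C^2$ limit of such $K$. Thus $\Lambda\phi=0$, which contradicts $t_*\in\operatorname{supp}\Lambda$.

Evaluation at $t_*$ therefore lies in the norm closure of this space of functionals. Choose $K$ with $|\Lambda(KB)-B(t_*)|\le\frac\epsilon2|B|_4$. Replace $K$ by a polynomial sufficiently close to it in $C^3(\mathbb B)$. All the required properties then hold in a neighbourhood of $(\omega,\Lambda)$. *Q.E.D.*

We always take the first suitable pair in the list, so the choice is measurable in $\xi$.

### 3.2 Mapping with Uncertain Sensor Positions

Polynomials of the position can be estimated without bias. Indeed, the operator $K\mapsto K*\varphi$ preserves the highest-degree part of a polynomial. Every polynomial $K$ therefore equals $\tilde K*\varphi$ for a unique polynomial $\tilde K$.

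Fix $\epsilon>0$, $\rho_0\ge1$ and $0<\eta\le\min(1,\delta)$, to be chosen in Section 4. Let $\lambda'\in\mathcal P$ be the current map, and put $V=Z\Theta$. For $|\xi|\ge\rho_0$, define the statistic
$$\Psi_{\xi,\lambda'}=\frac{2\pi}{m(\xi)}e^{i\xi\cdot V}|V|\,w(V)\,\tilde K_\xi(Y+V),\qquad w(v)=\frac{\chi(t_\xi-v)}{\mu(t_\xi-v)\,T_{\lambda'}(t_\xi-v,t_\xi)}. \tag{10}$$
Here $w=0$ where the numerator vanishes. By (4), $w$ is supported in $\delta\le|v|\le\Delta$.

For $|\xi|<\rho_0$ we use short readings. Take polynomials $Q_\xi$, of uniformly bounded degree and coefficients, such that $|Q_\xi(s)\mu(s)-e^{-i\xi\cdot s}|\le\eta$ on $D_1$. A Taylor polynomial of the exponential times a polynomial approximation of $1/\mu$ will do. Put
$$\Psi_{\xi,\lambda'}=\eta^{-1}1\{Z\le\eta\}\,\tilde Q_\xi(Y). \tag{11}$$

Divide the readings into successive batches of sizes $2^j$, $j=0,1,\dots$. Let $\bar\Psi_j(\xi)$ be the average of $\Psi_{\xi,\lambda_j}$ over batch $j$, and let $N_j=2^{j/(2\beta+2\alpha+2)}$.

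**Estimator E:** Starting from any $\lambda_0\in\mathcal P$, set
$$\lambda_{j+1}=\Pi_{\mathcal P}\Big\{\lambda_j+\frac1{4\pi^2}\int_{|\xi|\le N_j}e^{i\xi\cdot x}\big(\bar\Psi_j(\xi)-E_{\lambda_j}\Psi_{\xi,\lambda_j}\big)\,d\xi\Big\}. \tag{12}$$
Here $\Pi_{\mathcal P}$ is the projection, in $L^2$ distance, onto the closed convex set $\mathcal P$.

## 4 Consistency and Rate of Convergence

We show that the mean innovation in (12) recovers the map error up to half its norm, for any two maps in the class.

**Proposition 1** *Let $\Omega$ be bounded and let A 1 and A 2 hold. The constants $\epsilon,\rho_0,\eta$ can be chosen so that, for all $\lambda,\lambda'\in\mathcal P$ and $h=\lambda-\lambda'$,*
$$\big\|E_\lambda\Psi_{\xi,\lambda'}-E_{\lambda'}\Psi_{\xi,\lambda'}-\hat h(\xi)\big\|_{L^2(d\xi)}\le\tfrac12\|\hat h\| .$$

**Proof:** Suppose that a symbol $q(\cdot,\xi)$ is supported in $D_1$ and has $C^3$ norm at most $\kappa$ for every $\xi$. Then, for $\tau\ge1$,
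$$\Big\|\int h(x)e^{-i\tau\xi\cdot x}q(x,\xi)\,dx\Big\|_{L^2(d\xi)}\le C\kappa\|h\|. \tag{13}$$
Indeed, the integral is at most $C\kappa\,(|\hat h|*(1+|\cdot|)^{-3})(\tau\xi)$ in modulus, and Young's inequality applies.

Let $\rho\ge\rho_0$ and $m=m(\xi)$. We use (3) with $a(s)=K_\xi(s+v)\mu(s)$, which is justified by expanding in monomials of $s$. Since $dv=z\,dz\,d\theta$, the difference of expectations is $I_1-I_2$, where
$$I_1=\frac1m\int e^{i\xi\cdot v}w(v)\int_\Omega K_\xi(t)(\mu h)(t-v)\,T_{\lambda'}(t-v,t)\,dt\,dv,$$
$$I_2=\frac1m\sum_{l=0}^2\int_0^1\!\!\int e^{i\xi\cdot v}\int_\Omega K_l(t)A_l(t,v)\,h(t-rv)\,dt\,dv\,dr .$$
Here $K_0=K_\xi$, while $K_1,K_2$ are its partial derivatives, and
$$A_0=|v|\,w(v)\,(\lambda\mu+\theta\cdot\nabla\mu)(t-v)\,\bar T,\qquad A_l=v_l\,w(v)\,\mu(t-v)\,\bar T\quad(l=1,2).$$
The $A_l$ vanish unless $\delta\le|v|\le\Delta$. Their $C^7$ norms are bounded independently of $\epsilon,\xi,\lambda,\lambda'$.

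*The main term.* Substituting $x=t-v$ gives
$$I_1=\int h(x)e^{-i\xi\cdot x}\,m^{-1}\Lambda_\xi\big(K_\xi B(\cdot,x)\big)\,dx,\qquad B(t,x)=\chi(x)w(t-x)\mu(x)T_{\lambda'}(x,t).$$
The function $B$ is uniformly bounded in $C^7$, and $B(t_\xi,x)=\chi(x)^2$ equals 1 on $D$. Apply (8) to the $x$-derivatives of $B$ of order at most 3. By (13), the $L^2$ norm of $I_1-\hat h$ over $\rho\ge\rho_0$ is at most $C\epsilon\|h\|$.

*The part of $I_2$ with $r\le r_0:=\delta/(2\Delta)$.* Substitute $t=x+rv$. For $x\in D$ and $|v|\le\Delta$ this point lies in $\Omega$, so the restriction to $\Omega$ disappears. Four integrations by parts in $v$ bound this part by
$$C_\epsilon m^{-1}\rho^{-4}\|h\|\le C_\epsilon\rho^{-2}\|h\| .$$
Its $L^2$ norm over $\rho\ge\rho_0$ is at most $C_\epsilon\|h\|/\rho_0$.

*The part of $I_2$ with $r>r_0$.* Substitute $\tau=1/r$ and $v=\tau(t-x)$, so that $dv\,dr=dx\,d\tau$. Each summand becomes
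$$\frac1m\int h(x)\int_\Omega K_l(t)\int_1^{1/r_0}e^{i\tau\xi\cdot(t-x)}\chi(x)A_l(t,\tau(t-x))\,d\tau\,dt\,dx .$$
Split it with a smooth function $\zeta(u)$ that equals 1 on $U_\omega(3\delta)$, is supported in $U_\omega(4\delta)$, and has uniformly bounded derivatives.

By (9), $|(1-\zeta)K_l|_2\le C\epsilon$. For each $\tau$, Lemma 2(b) at frequency $\tau\xi$ shows that the piece containing $1-\zeta$ has the form (13), with $\kappa\le C\epsilon\,m^{-1}\rho^{-2}\le C\epsilon$.

In the piece containing $\zeta$, the quantity $d=\omega\cdot(t-x)$ satisfies $|d|\ge\delta$ by (4). The amplitude $A(\tau)=\zeta\chi A_l(t,\tau(t-x))$ therefore vanishes near $\tau=1/r_0$, and
$$\int_1^{1/r_0}e^{i\tau\rho d}A\,d\tau=e^{i\rho d}\Big(-\frac{A(1)}{i\rho d}+\frac{A'(1)}{(i\rho d)^2}\Big)+\frac1{(i\rho d)^2}\int_1^{1/r_0}e^{i\tau\rho d}A''\,d\tau .$$
The boundary terms are at the frequency $\xi$ itself, so Lemma 2(c) gives symbols with $\kappa\le C_\epsilon/\rho_0$. For the remainder, the first bound in Lemma 2(b) gives symbols of $C^3$ norm at most $C_\epsilon m^{-1}\rho^{-3}\le C_\epsilon/\rho_0$. These steps use at most six derivatives of $A_l$.

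Altogether, the error over $\rho\ge\rho_0$ is at most $(C\epsilon+C_\epsilon/\rho_0)\|h\|$.

*Low frequencies.* For $\rho<\rho_0$, Eqs. (2) and (11) show that the difference of expectations is
$$\int\frac{d\theta}{2\pi}\int_0^1\!\!\int(Q_\xi\mu)(s)\,\bar T(s,s+\eta\theta)\,h(s+r\eta\theta)\,ds\,dr .$$
Only $s\in D_1$ contributes, so the wall plays no part. Since $\bar T=1+O(\eta)$, this differs from $\hat h(\xi)$ by at most $C\rho_0\eta\|h\|$. The $L^2$ error over these frequencies is at most $C\rho_0^2\eta\|h\|$.

It remains to choose $\epsilon$ small, then $\rho_0$ large, and then $\eta$ small. *Q.E.D.*

**Proposition 2** *Under the assumptions and choices of Proposition 1, for every initial map in $\mathcal P$,*
$$\sup_{\lambda\in\mathcal P}\big(E_\lambda\|\lambda_j-\lambda\|^2\big)^{1/2}\le C\,2^{-j\beta/(2\beta+2\alpha+2)} .$$
*Moreover, $\|\lambda_j-\lambda\|\to0$ almost surely.*

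**Proof:** Let $e_j^2=E_\lambda\|\lambda_j-\lambda\|^2$ and condition on the earlier batches. The function $h=\lambda-\lambda_j$ is supported in $D$ and bounded in $C^\beta$. Its frequencies above $N_j$ therefore have $L^2$ norm at most $CN_j^{-\beta}$.

By Lemma 2(a) and the finiteness of the list in Lemma 3, $E_\lambda|\Psi_{\xi,\lambda'}|^2\le C(1+|\xi|)^{2\alpha}$ uniformly in $\lambda'$. The sampling noise in (12) thus has mean squared norm at most $C2^{-j}N_j^{2\alpha+2}=CN_j^{-2\beta}$.

Projection does not increase the distance to $\lambda$, so Proposition 1 gives
$$e_{j+1}\le\tfrac12e_j+CN_j^{-\beta}.$$
Since $\beta/(2\beta+2\alpha+2)<1$, iteration yields $e_j\le CN_j^{-\beta}$. Finally, $\sum e_j^2<\infty$ gives almost sure convergence. *Q.E.D.*

**Remark 1** *Propositions 1 and 2 use the position error only through unbiased polynomial statistics. They hold for any independent additive error whose moments are all finite and known.*

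## 5 Lower Bounds

We use two standard facts [10, Ch. 2].

* *Two-point bound.* Suppose two maps in $\mathcal P$ are at distance $d$, and their single-reading laws are within $1/(2n)$ in total variation. Then $R_n\ge cd$.
* *Assouad's lemma.* Let $h_1,\dots,h_L$ have disjoint supports and equal norms, and let all maps $\bar\lambda+\sum_{i\in\mathcal I}h_i$ lie in $\mathcal P$. Suppose the single-reading $\chi^2$ divergence is at most $C/n$ whenever two of these maps differ in one index. Then $R_n^2\ge cL\|h_1\|^2$.

### 5.1 Closed Rooms

**Proposition 3** *Under A 1 and A 2, every bounded convex room satisfies $R_n\ge cn^{-\beta/(2\beta+5)}$. A convex polygon satisfies $R_n\ge cn^{-\beta/(2\beta+6)}$.*

**Proof:** Let $\psi\ne0$ be smooth, supported in the unit disc, and of integral zero. For a polygon, obtain $\psi$ by differentiating a bump function once along each edge direction. It then integrates to zero on every line parallel to an edge.

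For large $N$, take $L\asymp N^2$ points $x_i$, separated by $3/N$, in a closed disc interior to $D$. Put
$$h_i(x)=cN^{-\beta}\psi(N(x-x_i)). \tag{14}$$
For small $c$, all $2^L$ maps lie in $\mathcal P$ and are at least $\bar\lambda/2$. Let two of them satisfy $\lambda-\lambda'=\pm h_i$.

Let $\mathcal N$ be the $1/N$-neighbourhood of the wall, which has area $O(N^{-1})$. For a polygon, let it instead be the $C/N$-neighbourhood of the vertices, which has area $O(N^{-2})$. By the choice of $\psi$, we have $\int_\Omega h_i(t-rv)\,dt=0$ unless $x_i+rv\in\mathcal N$. Hence, for any amplitude $A$,
$$\Big|\int_\Omega A(t)h_i(t-rv)\,dt\Big|\le C\|A\|_{C^1(\bar\Omega)}N^{-\beta-2}\big(N^{-1}+1_{\mathcal N}(x_i+rv)\big). \tag{15}$$

Put $g_*=\max_{t\in\bar\Omega}g(t-v)$. Let $\varphi_+(y)$ and $\varphi_-(y)$ be the maximum and minimum of $\varphi(y-s)$ over $s\in\bar\Omega$. Since $\mu=g^6$, the two amplitudes in (3), with $a=a_y$, have $C^1(\bar\Omega)$ norms at most
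$$Cg_*^4(1+|y|)^2\varphi_+(y).$$

On the other hand, $g$ is Lipschitz and $\Omega$ is convex. Thus $g(t-v)\ge g_*/2$ on a subset of $\Omega$ of area at least $cg_*^2$. Counting only beams stopped by obstacles gives
$$p_\lambda\ge\int_\Omega a_y(t-v)\lambda(t)T_\lambda(t-v,t)\,dt\ge cg_*^8\varphi_-(y).$$
If $g_*=0$, both densities vanish. Otherwise the powers of $g_*$ cancel in $(p_\lambda-p_{\lambda'})^2/p_\lambda$.

The function $(1+|y|)^4\varphi_+^2/\varphi_-$ is integrable. By (3), (15) and the Cauchy–Schwarz inequality in $r$,
$$\chi^2\le CN^{-2\beta-4}\Big(N^{-2}+\sup_{0<r\le1}\int\!\!\int_0^\Delta1_{\mathcal N}(x_i+rz\theta)\,dz\,d\theta\Big).$$
For large $N$, the indicator vanishes unless $rz\ge\delta$. The supremum is therefore at most $C$ times the area of $\mathcal N$.

Thus $\chi^2\le CN^{-2\beta-5}$ in general, and $\chi^2\le CN^{-2\beta-6}$ for polygons. Choose $N$ to make the relevant bound of order $1/n$. Assouad's lemma gives $R_n^2\ge cLN^{-2\beta-2}\ge cN^{-2\beta}$. *Q.E.D.*

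The estimate $\lambda_j$ uses $2^j-1$ readings, so Propositions 2 and 3 give the following answer to Problem 1.

**Proposition 4** *Under A 1 and A 2, for every bounded convex room and every fixed $\sigma>0$,*
$$c\,n^{-\beta/(2\beta+5)}\le R_n\le C\,n^{-\beta/(2\beta+6)}.$$
*For round rooms $R_n\asymp n^{-\beta/(2\beta+5)}$, and for polygons $R_n\asymp n^{-\beta/(2\beta+6)}$. Estimator E attains the minimax order in both cases.*

### 5.2 Corridors

**Proposition 5** *Let $\Omega=\mathbb R\times I$, where $I$ is an open interval, possibly unbounded. Under A 1 and A 2, $n^\gamma R_n\to\infty$ for every $\gamma>0$.*

**Proof:** Take a smooth $\psi\ne0$ supported in $D$, and put
$$\lambda_\pm=\bar\lambda\pm cN^{-\beta}\psi(x)\cos Nx_1 .$$
For large $N$ these maps lie in $\mathcal P$, at distance at least $cN^{-\beta}$.

The integrand of $p_{\lambda_+}$ in (1) evaluates the map only at points $t-rv$, where the cosine is $\cos(Nt_1-Nrv_1)$. Replace $Nt_1$ by a free variable $\vartheta$, and call the resulting integrand $G(t,\vartheta)$. The function $G_0(t,\vartheta)=G(t,\vartheta)-G(t,\vartheta+\pi)$ is periodic in $\vartheta$ with mean zero. Let $G_k$ be its $k$-th periodic antiderivative of mean zero.

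The integral in $t_1$ runs over the whole line, and the integrand has compact support. Repeated integration by parts gives
$$p_{\lambda_+}-p_{\lambda_-}=\int_\Omega G_0(t,Nt_1)\,dt=(-N)^{-k}\int_\Omega(\partial_{t_1}^kG_k)(t,Nt_1)\,dt .$$
Derivatives at fixed $\vartheta$ produce no powers of $N$, and every beam has bounded length within $D$. Therefore
$$|\partial_{t_1}^kG_k|\le C_ke^{-\bar\lambda z}\sum_{|j|\le k+1}|\partial^ja_y(t-v)| .$$
This bound is integrable in $(t,y,z,\theta)$, so the total variation distance is at most $C_kN^{-k}$. The two-point bound gives $R_n\ge c_kn^{-\beta/k}$ for every $k$. *Q.E.D.*

### 5.3 Noisy Heading or Range

**Proposition 6** *Let $\Omega$ be bounded and let A 1 and A 2 hold. Suppose that either the heading angle (modulo $2\pi$) or the range is also observed only with an independent Gaussian error of fixed positive variance. Then $n^\gamma R_n\to\infty$ for every $\gamma>0$.*

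**Proof:** Use the $2^L$ maps built from (14), with $L\asymp N^2$. Any two are at distance at least $cN^{-\beta-1}$.

A reading now has three noisy coordinates and one exact coordinate. The exact one ranges over a bounded interval. Derivatives of the density in the noisy coordinates fall on the noise kernels. By (1), any mixed derivative containing $j$ derivatives in the exact coordinate is $O(N^j)$, uniformly over the family.

Restrict the unbounded coordinates to $[-N^{1/8},N^{1/8}]$. This discards mass $O(N^{-k})$ for every $k$. Divide the remaining region into boxes with sides of order $N^{-1/8}$ in the noisy coordinates and $N^{-9/8}$ in the exact one. There are at most $CN^{15/8}$ boxes.

On each box, rescaled to unit size, the density is within $C_kN^{-k/8}$ of its Taylor polynomial of degree $k-1$. The coefficients are bounded by $C_k$. Round them to multiples of $N^{-k/8}$. At most $\exp(C_kN^{15/8}\log N)$ patterns of rounded coefficients can occur, which is less than $2^L$ for large $N$.

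Two distinct maps therefore share a pattern. Their single-reading laws are within $C_kN^{1-k/8}$ in total variation. The two-point bound gives $R_n\ge c_kn^{-8(\beta+1)/(k-8)}$ for every $k>8$. *Q.E.D.*

## 6 Conclusion

For smooth maps inside a known bounded convex room, with exact range and heading, a Gaussian position error of any fixed size still permits a polynomial mapping rate. Round rooms give the best rate and polygons the worst. The polynomial rate is lost in a straight corridor, and under Gaussian heading or range noise.

The results are asymptotic. The constants depend on $\sigma$, and Lemma 3 obtains its polynomials by compactness, so we make no claim about practical sample sizes or computational cost. The exact rate for other convex rooms, the case $\beta\le7$, and joint estimation of the wall and the map are left open.

## References

[1] S. Chakravorty and R. Saha, "A frequentist approach to mapping under uncertainty," *Automatica*, vol. 47, 2011.

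[2] A. Elfes, "Using occupancy grids for mobile robot perception and navigation," *IEEE Computer*, vol. 22, pp. 46–57, 1989.

[3] A. Schaefer, L. Luft, and W. Burgard, "An analytical lidar sensor model based on ray path information," *IEEE Robotics and Automation Letters*, 2017. arXiv:1910.10469.

[4] M. Ghaffari Jadidi, J. Valls Miro, and G. Dissanayake, "Warped Gaussian processes occupancy mapping with uncertain inputs," 2017. arXiv:1701.00925.

[5] A. Censi, "On achievable accuracy for range-finder localization," in *Proc. IEEE ICRA*, 2007.

[6] J. Fan, "On the optimal rates of convergence for nonparametric deconvolution problems," *Annals of Statistics*, vol. 19, pp. 1257–1272, 1991.

[7] D. A. Barmherzig, J. Sun, P.-N. Li, T. J. Lane, and E. J. Candès, "Holographic phase retrieval and reference design," *Inverse Problems*, vol. 35, 2019.

[8] L. Brandolini and G. Travaglini, "Irregularities of distribution and geometry of planar convex sets," 2021. arXiv:2104.12017.

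[9] N. Mandache, "Exponential instability in an inverse problem for the Schrödinger equation," *Inverse Problems*, vol. 17, pp. 1435–1444, 2001.

[10] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. New York, NY: Springer, 2009.
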